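# Uniform efficiency of the NPMLE of smooth functionals for non-separated mixed case interval censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonparametric maximum likelihood estimator (NPMLE) under interval censoring with a random number of inspections. The inspection densities are assumed to be bounded and to satisfy Lipschitz-type conditions, and the total inspection intensity is bounded away from zero. Suppose that the density of consecutive inspections is positive on the diagonal. We show that the NPMLE of $\int kF\,dx$, with $k$ Lipschitz, is then asymptotically linear and efficient for every event time distribution, discrete and singular ones included. The remainder is $O_p(n^{-2/3}\log n)$, uniformly in the distribution and over a Lipschitz ball of functions $k$. No estimator of the distribution function improves this uniform rate by more than a power of $\log n$. Without the diagonal condition, the expansion holds with an extra factor $(\log n)^{1/2}$ whenever the sum of the event density and the diagonal density is bounded away from zero. Under the same assumptions we obtain Berry–Esseen bounds for the estimator and its bootstrap, and a central limit theorem over Hölder balls of exponent above $1/2$.

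*AMS subject classifications.* 62G05, 62G20, 62N01, 62G09, 45A05.

*Key words and phrases.* Interval censoring, nonparametric maximum likelihood, uniform efficiency, maximum principle, bootstrap.

## 1 Introduction

An event time $X\sim F_0$ is interval censored if the subject is seen only at inspection times $T_1<\dots<T_J$, so that we learn which of the intervals cut out by these times contains $X$. The models with $J=1$ and $J=2$ are called case 1 (current status) and case 2. For random $J$ one speaks of the mixed case, where Schick and Yu (2000) proved consistency of the NPMLE $\hat F_n$. Our question is when $K(\hat F_n)$ attains the information bound for a smooth functional $K(F_0)$, such as the mean.

In case 1, efficiency was proved by Groeneboom and Wellner (1992) for the mean and by Huang and Wellner (1995) for other linear functionals. Groeneboom and Hendrickx (2017) treat the bootstrap. Yu, Schick, Li and Wong (1998) allow an arbitrary $F_0$ in this model, but take the inspection time to be discrete.

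In case 2, the efficient influence function is known only through an integral equation. Geskus and Groeneboom (1996, 1997) proved efficiency in the separated case, where $T_2-T_1$ is bounded away from zero. The closest work to ours is Geskus and Groeneboom (1999), referred to as GG99. Its Theorem 3.2 covers the non-separated case, where the density $h$ of $(T_1,T_2)$ is Lipschitz and positive on the diagonal. These theorems concern one fixed $F_0$ whose density $f_0$ stays away from zero, and GG99 gives a remainder $o_p(n^{-1/2})$. For later accounts, see Groeneboom (2013, 2025). Polyanskiy and Wu (2019) study minimax rates in cases 1 and 2 by means of linear estimators, without efficient constants.

We keep conditions of the GG99 type on the smoothness and coverage of the inspections, (H1) and (H2) below, and allow a random number of inspections. We prove the following.

1. In the non-separated case no condition on $F_0$ is needed. The efficient expansion holds uniformly over all $F_0$, with remainder $O_p(n^{-2/3}\log n)$.
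2. In general, the two lower bounds $f_0(x)\ge c$ and $h(x,x)\ge c$ of GG99 can be replaced by the single bound $f_0(x)+h(x,x)\ge c$, read as an inequality between measures. One theorem thus covers current status data, separated and non-separated inspections, and densities such as $h(u,v)\propto v-u$, which belong to neither type.
3. In the non-separated case the uniform remainder is optimal up to logarithms. If $h$ vanishes near some point of the diagonal, no estimator has the efficient expansion uniformly over all $F_0$.

We do not treat unbounded $h$, or functionals $\int kF\,dx$ with discontinuous $k$. For $k$ of bounded variation, Groeneboom (1996) has $\sqrt n$-bounds in the separated case.

Several ideas come from GG99: solving the integral equation at the estimator, seeking a solution that is Lipschitz as a function of $F$, and examining the point where its slope is largest. The main new step is a bound on this slope that does not depend on $F$. We derive it from a summation over level sets and an inequality for triples of points. An orthogonality relation then gives stability of the solution in Hellinger distance. From van de Geer (1996) we take the use of $(p-p_0)/(p+p_0)$ in convex models. Building a score by composing a Lipschitz function with $\hat F_n$ is a device of Huang and Wellner (1995).

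Section 2 describes the model and analyzes the integral equation. Section 3 contains the main result, Theorem 3.1, and its consequences. Section 4 proves the two negative results. The appendix contains an empirical process bound.

## 2 The model and its information bound

### 2.1 The model; canonical gradients

Let $X\in[0,1]$ be independent of the inspection times $0<T_1<\dots<T_J<1$, where $1\le J<\infty$ is random. Atoms of $X$ at $0$ and $1$ are allowed, and can represent events outside the observation window. We use the same letter for a distribution and its distribution function.

Put $T_0=-\infty$ and $T_{J+1}=\infty$. We call the intervals $(T_j,T_{j+1}]$ *cells*, and identify a cell $(u,v]$ with the pair $(u,v)$. Let
$$\mu=E\sum_{j=0}^J\delta_{(T_j,T_{j+1})}.$$
If $X\sim F$, the cell $I$ containing $X$ has distribution $Q_F=p_F\,\mu$, where $p_F(I)=F(I)$.

Fix constants $0<c\le1\le L$ and a nondecreasing function $\omega:(0,1]\to[0,L]$ with $\omega(0+)=0$. Throughout the paper we assume:

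**(H1)** $T_1$ and $T_J$ have densities $h_1$ and $h_2$ that are $L$-Lipschitz and bounded by $L$. On bounded cells, $\mu$ has a density $h\le L$, which we regard as a symmetric function on $[0,1]^2$. The intensity of inspections satisfies
$$g(x)=h_1(x)+\int_0^xh(x,t)\,dt=h_2(x)+\int_x^1h(x,t)\,dt\ \ge\ c.$$

**(H2)** For every interval $B\subset[0,1]$ and all $x,x',y,y'\in B$,
$$|h(x,y)-h(x',y')|\le\omega(|B|),\qquad \int_B|h(x,t)-h(x',t)|\,dt\le\omega(|B|)\,|x-x'|.$$

Let $\mathcal F$ be the class of distributions $F$ on $[0,1]$ that satisfy

**(D)** $\ F(B)+\int_Bh(x,x)\,dx\ge c|B|$ for all Borel sets $B\subset[0,1]$.

We call the inspections *non-separated* if $h(x,x)\ge c$ for all $x$. In that case $\mathcal F$ consists of all distributions on $[0,1]$.

Conditions (D1) and (D2) of GG99 imply (H1) and (H2), and either of their conditions (D3) and (D4) implies (D). Other examples satisfying (H1) and (H2) are:

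- case 1 with a positive Lipschitz inspection density;
- case 2 with $h(u,v)\propto(v-u)^\alpha$, $\alpha\ge0$, or with $h\propto1\{v-u>\epsilon\}$, $\epsilon<1/2$;
- $J$ ordered independent uniform times with $EJ^3<\infty$, which is non-separated if $\Pr(J\ge2)>0$.

The letter $C$ denotes constants depending only on $c,L,\omega$, and on $\beta$ where that exponent occurs. We write $\|\cdot\|_2$ for the norm of $L_2[0,1]$. Let $\mathcal K_\beta$ be the set of functions on $[0,1]$ whose supremum norm and $\beta$-Hölder constant add up to at most one. We consider the functionals
$$K_k(F)=\int_0^1kF\,dx=\int\kappa\,dF,\qquad \kappa(x)=\int_x^1k(t)\,dt.$$

For a bounded measurable $\psi$ on $[0,1]$, put $\psi(\pm\infty)=0$ and $\Delta\psi(u,v)=\psi(v)-\psi(u)$. Then $\Delta(F-G)=p_F-p_G$. Summing over the cells of one subject gives
$$\int\Delta\psi\,d\mu=0.\tag{2.1}$$

**Lemma 2.1** *We have $\|\psi\|_2^2\le C\int(\Delta\psi)^2d\mu$.*

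**Proof:** Let $b(x)=h_1(x)|\psi(x)|+\int_0^x|\psi(x)-\psi(u)|h(u,x)\,du$. By (H1),
$$c|\psi(x)|\le b(x)+L\int_0^x|\psi(u)|\,du.$$
Gronwall's inequality gives $\|\psi\|_2\le C\|b\|_2$. By Cauchy–Schwarz, $\|b\|_2^2\le2L\int(\Delta\psi)^2d\mu$. □

Consider a path $dF_t=(1+ta)\,dF$, with $a$ bounded and $\int a\,dF=0$, and put $\psi(x)=\int_{[0,x]}a\,dF$. The score of the path is $\Delta\psi/p_F$, and the derivative of $K_k$ along it is $\int k\psi\,dx$. By Lemma 2.1 and $p_F\le1$, this derivative is at most $C\|k\|_2\|\Delta\psi/p_F\|_{Q_F}$ in absolute value.

Hence, for every $F$ and every $k\in L_2[0,1]$, the $L_2(Q_F)$-closure of the scores contains a unique $\theta_{F,k}$ with $\int\theta_{F,k}\Delta\psi\,d\mu=\int k\psi\,dx$ for all such $\psi$. It is linear in $k$, has mean zero, and satisfies
$$\sigma_{F,k}^2:=Q_F\theta_{F,k}^2\le C\|k\|_2^2.\tag{2.2}$$
This is the canonical gradient, and $\sigma^2_{F,k}$ is the information bound (van der Vaart (1991)). The scores have conditional mean zero given the inspection times. The bound is therefore the same whether or not the inspection law is known.

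### 2.2 A uniform bound for the solution of the integral equation

Fix $F\in\mathcal F$ and $k\in\mathcal K_1$. We first study a linear system similar to (3.8) of GG99, but on a regular grid.

Choose $\eta_0\in(0,c/(2L)]$ with $\omega(\eta_0)\le c/4$. Let $N$ be large in terms of $c,L,\omega$. For $1\le i\le N$ put
$$B_i=\Big(\frac{i-1}N,\frac iN\Big],\qquad\lambda_i=\frac1N,\qquad k_i=\int_{B_i}k\,dx,\qquad z_i=\Big(1-\frac1N\Big)F\Big(\frac iN\Big)+\frac{i}{N(N+1)}.$$
Add $B_0=\{-\infty\}$ and $B_{N+1}=\{\infty\}$, with $\lambda_0=\lambda_{N+1}=1$, $z_0=0$ and $z_{N+1}=1$. The $z_i$ are strictly increasing. Let $w_{ij}=w_{ji}=\mu(B_i\times B_j)$ for $i<j$, and $w_{ii}=0$. By (H1),
$$w_{ij}\le L\lambda_i\lambda_j,\qquad\sum_{j<i}w_{ij}\ge\frac c{2N}\quad(1\le i\le N),\tag{2.3}$$
$$w_{0i}\ge\frac c{2N},\qquad w_{N+1-i,N+1}\ge\frac c{2N}\quad(1\le i\le\eta_0N).\tag{2.4}$$

Call a pair $1\le i<j\le N$ *short* if $j-i+1\le\eta_0N$. By (D), either $(i/N,j/N]$ has $F$-mass at least $c(j-i)/(2N)$, or it contains a point with $h(x,x)\ge c/2$. So, by (H2), every short pair satisfies
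$$z_j-z_i\ge\frac{c(j-i)}{4N}\qquad\text{or}\qquad w_{ll'}\ge\frac c{4N^2}\ \text{ for all }i\le l<l'\le j.\tag{2.5}$$

For a vector $y$ with $y_0=y_{N+1}=0$, define the slopes $\theta_{ij}=\theta_{ji}=(y_j-y_i)/(z_j-z_i)$, with $\theta_{ii}=0$. The system is
$$\sum_{j<i}w_{ij}\theta_{ij}-\sum_{j>i}w_{ij}\theta_{ij}=\sum_{j\ne i}w_{ij}\frac{y_i-y_j}{|z_i-z_j|}=k_i,\qquad1\le i\le N.\tag{2.6}$$

**Lemma 2.2** *The system (2.6) has a unique solution, and $\max_{i,j}|\theta_{ij}|\le C$.*

**Proof:** *I. Existence and a bound for $y$.* Lemma 2.1, applied to $\sum y_i1_{B_i}$, gives
$$N^{-1}\sum_iy_i^2\le C\sum_{i<j}w_{ij}\frac{(y_j-y_i)^2}{z_j-z_i}.$$
The system is therefore positive definite. For its solution, the last sum equals $\sum k_iy_i$, whence $N^{-1}\sum|y_i|\le C$. If $y$ has a positive maximum at $i$, all terms in the middle expression of (2.6) are nonnegative. Thus
$$N^{-1}\ge\sum_{j<i}w_{ij}(y_i-y_j)\ge\frac{cy_i}{2N}-\frac L{N^2}\sum_j|y_j|.$$
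The minimum is treated in the same way, so $\max|y_i|\le C$.

Put $a_{ij}=|\theta_{ij}|$ and $A=\max a_{ij}$. We may assume $A\ge1$. For $i<l<j$, the slope $\theta_{ij}$ is a convex combination of $\theta_{il}$ and $\theta_{lj}$. In particular, $a_{ij}\le\max(a_{il},a_{lj})$.

*II. The average slope.* We claim that
$$\sum_{i<j}\lambda_i\lambda_ja_{ij}\le CA^{1/2}.\tag{2.7}$$
Let $r(t)=N^{-1}\#\{1\le l\le N:y_l\le t\}$ and $\psi(t)=r(t)-r(0)+\operatorname{sgn}t$. This function is nondecreasing and vanishes at zero. Multiplying (2.6) by $\psi(y_i)$ and summing gives
$$\sum_{i<j}w_{ij}a_{ij}|\psi(y_i)-\psi(y_j)|=\sum_ik_i\psi(y_i)\le2.$$
Let $0<\epsilon<1$. If $y_j<y_i$ and $\psi(y_i)-\psi(y_j)\le\epsilon$, both indices lie in $\{1,\dots,N\}$. For each $j$ there are at most $\epsilon N$ such $i$, by the definition of $r$. These pairs thus have total weight at most $L\epsilon$. Pairs with $y_i=y_j$ have slope zero. Taking $\epsilon=A^{-1/2}/2$, we get
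$$\sum_{i<j}w_{ij}a_{ij}\le2/\epsilon+L\epsilon A\le CA^{1/2}.\tag{2.8}$$

It remains to change the weights. By (2.5) and step I, a short pair satisfies
$$a_{ij}\le CN^2w_{ij}a_{ij}+\min\Big\{A,\frac{CN}{j-i}\Big\}\le CN^2w_{ij}a_{ij}+C\Big(\frac{AN}{j-i}\Big)^{1/2}.$$
Let $M(s)$ be $N^{-2}$ times the sum of $a_{ij}$ over $1\le i<j\le N$ with $j-i\le s$. We have shown that $M(\lfloor\eta_0N\rfloor-1)\le CA^{1/2}$.

For $s<j-i\le3s/2$, average the inequality $a_{ij}\le a_{il}+a_{lj}$ over the at least $s/2$ indices $l\in[j-s,i+s]$. When we sum over $(i,j)$, each pair occurs at most $s/2$ times as $(i,l)$ and at most $s/2$ times as $(l,j)$. Hence $M(\lfloor3s/2\rfloor)\le3M(s)$. A bounded number of iterations gives $M(N)\le CA^{1/2}$.

By (2.4) and (2.8), $N^{-1}\sum_{1\le l\le\eta_0N}a_{0l}\le CA^{1/2}$. For $\eta_0N<j\le N$, average $a_{0j}\le a_{0l}+a_{lj}$ over $1\le l\le\eta_0N$. This gives $N^{-1}\sum_{j=1}^Na_{0j}\le CA^{1/2}$. The index $N+1$ is symmetric, and $a_{0,N+1}=0$. This proves (2.7).

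*III. Row sums.* Fix $1\le i\le N$. Let $U_-$ and $U_+$ be the sums of $w_{ij}a_{ij}$ over the $j$ with $y_j<y_i$ and $y_j>y_i$, respectively. Equation (2.6) says that $U_--U_+=k_i$. If $y_j<y_i<y_l$, then
$$y_l-y_j=a_{ij}|z_i-z_j|+a_{il}|z_i-z_l|\ge\min(a_{ij},a_{il})\,|z_l-z_j|,$$
and therefore $a_{ij}a_{il}\le Aa_{jl}$. By (2.3) and (2.7), $U_-U_+\le CN^{-2}A^{3/2}$. Since $(U_-+U_+)^2=k_i^2+4U_-U_+$, we obtain
$$\sum_jw_{ij}a_{ij}\le CA^{3/4}/N.\tag{2.9}$$

*IV. Individual slopes.* We claim that
$$a_{ij}\le\frac{CA^{3/4}N}{j-i}\quad(1\le i<j\le N),\qquad a_{0j}+a_{j,N+1}\le CA^{3/4}\quad(1\le j\le N).\tag{2.10}$$
Consider a short pair. Under the first alternative in (2.5), the bound follows from step I. Under the second, apply (2.9) to rows $i$ and $j$ in
$$a_{ij}\le(j-i)^{-1}\sum_{l=i+1}^j(a_{il}+a_{lj}).$$
Any other pair can be split into consecutive short pairs, each of length at least $\eta_0N/3$, and this gives the first bound in general. For $j\le\eta_0N$, the bound on $a_{0j}$ follows from (2.4) and (2.9). For larger $j$, use $a_{0j}\le a_{01}+a_{1j}$. The other end is symmetric.

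*V. The largest slope.* The maximum $A$ is attained at some pair $(i,i+1)$. If $i=0$ or $i=N$, then (2.10) gives $A\le C$. Otherwise we may suppose that $\theta_{i,i+1}=A$, changing the sign of $k$ if necessary. Put $\zeta=z_{i+1}-z_i$. For $j<i$,
$$\theta_{i+1,j}-\theta_{ij}=\frac{\zeta(A-\theta_{ij})}{z_{i+1}-z_j}\ge\zeta(A-\theta_{ij}),$$
while $\theta_{ij}\ge\theta_{i+1,j}$ for $j>i+1$. Subtracting equation $i$ of (2.6) from equation $i+1$ thus gives
$$2w_{i,i+1}A+\zeta\sum_{j<i}w_{ij}(A-\theta_{ij})\le|k_{i+1}-k_i|+\sum_{j\ne i,i+1}|w_{i+1,j}-w_{ij}|\,a_{i+1,j}.\tag{2.11}$$

By (2.3) and (2.9), either $A\le C$ or the sum on the left is at least $cA/(4N)$. In the latter case, (2.5) for the pair $(i,i+1)$ shows that the left side is at least $c^2A/(16N^2)$.

On the right, $|k_{i+1}-k_i|\le N^{-2}$. Fix $\eta\in(0,1/3]$ with $\omega(3\eta)\le c^2/32$. By (H1) and (H2), the coefficients $|w_{i+1,j}-w_{ij}|$ add up to at most $3LN^{-2}$. Those with $1\le j\le N$ and $|j-i|\le\eta N$ add up to at most $\omega(3\eta)N^{-2}$. For the remaining $j$, (2.10) gives $a_{i+1,j}\le CA^{3/4}/\eta$. Hence
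$$c^2A/16\le1+c^2A/32+CA^{3/4}/\eta,$$
and $A\le C$. □

**Theorem 2.1** *Let $F\in\mathcal F$ and $k\in\mathcal K_1$. There exist a measurable function $\theta$ on the cells with $|\theta|\le C$, and a $C$-Lipschitz function $\Phi$ on $[0,1]$ with $\Phi(0)=\Phi(1)=0$, such that*
$$\theta\,p_F=\Delta(\Phi\circ F),\tag{2.12}$$
$$\int\theta\,\Delta\psi\,d\mu=\int k\psi\,dx\qquad\text{for all bounded measurable }\psi.\tag{2.13}$$
*On $\{p_F>0\}$, the function $\theta$ is uniquely determined and is a version of $\theta_{F,k}$.*

**Proof:** Let $\Phi_N$ interpolate the points $(z_i,y_i)$ linearly. Put $F_N=z_i$ on $B_i$ and $\theta_N=\theta_{ij}$ on $B_i\times B_j$. By right-continuity, $F_N\to F$ on $(0,1)$. By Lemma 2.2, along a subsequence $\Phi_N\to\Phi$ uniformly and $\theta_N\to\theta$ weakly in $L_2(\mu)$, and the limits obey the stated bounds.

The identity
$$\theta_N(u,v)\{F_N(v)-F_N(u)\}=\Phi_N(F_N(v))-\Phi_N(F_N(u))$$
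gives (2.12) $\mu$-almost everywhere. It holds everywhere after changing $\theta$ on a null set. By (2.6), $\theta_N$ satisfies (2.13) for functions $\psi$ that are constant on each $B_i$. Uniform approximation gives (2.13) for $\theta$ and continuous $\psi$. Both sides are continuous in $\psi\in L_1[0,1]$, so (2.13) holds in general.

The function $\phi=\Phi\circ F$ has the form $\int_{[0,x]}a\,dF$, with $a$ bounded and centered. So $\theta$ is a score, and (2.13) identifies it with $\theta_{F,k}$. This determines $\Delta\phi$ $\mu$-almost everywhere. By Lemma 2.1 and right-continuity, it determines $\phi$ everywhere. □

For Lipschitz $k$ we use this version, which is linear in $k$. Equation (2.13) is the weak form of the integral equation of GG99. Taking $\psi=\phi$ shows that $\sigma^2_{F,k}=\int k\phi\,dx$. Taking $\psi=1_{[x,1]}-F$ gives $E\{\theta(I)\mid X=x\}=\kappa(x)-K_k(F)$, so that $\sigma^2_{F,k}\ge\operatorname{Var}_F\kappa(X)$.

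## 3 Uniform asymptotic efficiency of the NPMLE

Write $p_0=p_{F_0}$ and $Q_0=Q_{F_0}$. Let $Q_n$ be the empirical distribution of the cells $I_1,\dots,I_n$ of $n\ge3$ independent subjects. Let $Q_n^*$ be the empirical distribution of $n$ draws with replacement from these cells.

For $P=Q_n$ or $P=Q_n^*$, an NPMLE based on $P$ is any distribution on $[0,1]$ that maximizes $P\log p_F$. We denote measurable choices by $\hat F_n$ and $\hat F_n^*$. Put
$$\delta_n=n^{-1/3}(\log n)^{1/2},\qquad\ell_n=\begin{cases}1&\text{for non-separated inspections},\\(\log n)^{1/2}&\text{otherwise.}\end{cases}$$

**Theorem 3.1** *Assume (H1) and (H2), and let $F_0\in\mathcal F$; for non-separated inspections, $F_0$ is thus arbitrary. Let $P=Q_n$ or $P=Q_n^*$. With probability at least $1-C\exp(-n^{1/3})$, every NPMLE $\hat F$ based on $P$ satisfies $\|\hat F-F_0\|_2\le C\delta_n$ and*
$$\sup_{k\in\mathcal K_1}\big|K_k(\hat F)-K_k(F_0)-P\theta_{F_0,k}\big|\le C\ell_n\,n^{-2/3}\log n.\tag{3.1}$$
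*The constant depends only on $c$, $L$ and $\omega$.*

For $P=Q_n^*$, the probability refers to the data and the resampling together. The proof uses two lemmas.

Let $\mathcal S$ be the class of functions on $\{p_0>0\}$ of the form
$$f(I)=\frac1{G(I)}\int_Ia\,dG,\qquad G=F_0+F,$$
where $F$ is any distribution on $[0,1]$ and $|a|\le1$. Let $\mathcal G=\{2f_1(1-f_2)-f_3:f_1,f_2,f_3\in\mathcal S\}$. This class contains $\mathcal S$.

**Lemma 3.1** *For every $F_0$, and for $P=Q_n$ or $P=Q_n^*$, with probability at least $1-C\exp(-n^{1/3})$,*
$$|(P-Q_0)f|\le C\delta_n(\delta_n+\|f\|_{Q_0})\qquad\text{for all }f\in\mathcal G.\tag{3.2}$$

The proof is in the appendix.

For an arbitrary distribution $F$ on $[0,1]$, put $q=p_F+p_0$ and $\gamma=(p_F-p_0)/q$, with $0/0=0$. In the next lemma and the proof of Theorem 3.1, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(q\mu)$. The quantity $d=\|\gamma\|$ is equivalent to the Hellinger distance. By Lemma 2.1,
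$$\|F-F_0\|_2\le Cd.\tag{3.3}$$

**Lemma 3.2** *Let $F_0\in\mathcal F$ and $k\in\mathcal K_1$, with the pair $(\theta_0,\Phi_0)$ of Theorem 2.1. For every distribution $F$ there are functions $\tilde\theta$ and $s$, bounded by $C$, such that:*

(i) *$\tilde\theta$ satisfies (2.13);*

(ii) *$s\,p_F=\Delta(\Phi\circ F)$ for a $C$-Lipschitz function $\Phi$ with $\Phi(0)=\Phi(1)=0$;*

(iii) *$\|\tilde\theta-s\|+\|s-\theta_0\|\le C(\ell_nd+n^{-1/2})$.*

**Proof:** Since $F$ need not satisfy (D), we modify it where $h(x,x)$ is small. Let $Z=\{x:h(x,x)\le c/4\}$ and
$$\rho(x)=\{1-2\operatorname{dist}(x,Z)/\eta_0\}_+.$$
We set $\rho=0$ if $Z$ is empty, as it is in the non-separated case. Within distance $\eta_0$ of $Z$ we have $h(x,x)\le c/2$, and hence $dF_0\ge(c/2)\,dx$.

With $D=F-F_0$ and $C_1=16/(c\eta_0^2)$, define
$$F_1(x)=F(x)-\rho(x)^2D(x)+C_1\int_0^xD(t)^2dt.$$
Since $2\rho|\rho'D|\le c\rho^2/4+C_1D^2$, we have
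$$dF_1=(1-\rho^2)\,dF+\rho^2dF_0+(C_1D^2-2\rho\rho'D)\,dx\ \ge\ (c/4)\rho^2\,dx.$$
Moreover, $F_1(1)=1+C_1\|D\|_2^2\le1+C_1$. Thus $\tilde F=F_1/F_1(1)$ is a distribution satisfying (D) with $c/(4+4C_1)$ in place of $c$. By (3.3),
$$e:=|\tilde F-F|\le\rho|D|+Cd^2.$$

Let $(\tilde\theta,\Phi)$ be the pair of Theorem 2.1 for $\tilde F$. Set $s=\Delta(\Phi\circ F)/p_F$ where $p_F>0$, and $s=\tilde\theta$ elsewhere. This gives (i) and (ii). Comparing (ii) with (2.12) for $\tilde F$, we find
$$|s-\tilde\theta|\,p_F\le C\{e(u)+e(v)\}.$$

On $\{p_F<p_0/2\}$ we have $|\gamma|>1/3$, so this set contributes at most $Cd^2$ to $\|s-\tilde\theta\|^2$. Elsewhere $q\le3p_F$. There, if $q>0$, we have $|s-\tilde\theta|\le C\min\{1,(e(u)+e(v))/q\}$, and so
$$(s-\tilde\theta)^2q\le Cd^2+C\sum_x\min\{1,\rho(x)^2D(x)^2/q\},$$
where $x$ runs over the finite endpoints of the cell. The sum vanishes in the non-separated case.

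In general, $D(x)^2/q=\gamma^2q$ on unbounded cells, and these contribute at most $Cd^2$. A bounded cell with an endpoint in $\{\rho>0\}$ has $q\ge p_0\ge(c\eta_0/4)(v-u)$. The integral of the sum over bounded cells is therefore at most
$$C\int_0^1\!\!\int_0^1\min\Big\{1,\frac{D(x)^2}{|x-t|}\Big\}\,dt\,dx\le C\big(n^{-1}+\|D\|_2^2\log n\big).$$
By (3.3), this proves the bound for $\|\tilde\theta-s\|$.

Both $\tilde\theta$ and $\theta_0$ satisfy (2.13). Subtracting the two equations, with $\psi=\Phi\circ F-\Phi_0\circ F_0$, gives
$$0=2\int(\tilde\theta-\theta_0)(sp_F-\theta_0p_0)\,d\mu=\big\langle\tilde\theta-\theta_0,\ s-\theta_0+(s+\theta_0)\gamma\big\rangle.$$
Hence $\|\tilde\theta-\theta_0\|^2=\langle\tilde\theta-\theta_0,\ \tilde\theta-s-(s+\theta_0)\gamma\rangle$. It follows that $\|\tilde\theta-\theta_0\|\le\|\tilde\theta-s\|+Cd$, which completes (iii). □

**Proof of Theorem 3.1:** We work on the event (3.2) and use the notation above with $F=\hat F$. Almost surely, both $p_0$ and $p_{\hat F}$ are positive on the support of $P$.

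*I. The rate.* Differentiating the log likelihood from $\hat F$ towards $F_0$ gives $P(r)\le1$, where $r=p_0/p_{\hat F}$. On the support of $P$,
$$\gamma=\frac{1-r}{1+r}=\frac{1-r}2+\frac{1+r}2\,\gamma^2.$$
Hence $P\gamma\ge P\gamma^2/2$. Also $Q_0\gamma=-d^2/2$, because $p_0=q(1-\gamma)/2$ and $\int\gamma q\,d\mu=0$. Since $\gamma\in\mathcal S$,
$$P\gamma^2+d^2\le2(P-Q_0)\gamma\le C\delta_n(\delta_n+d).$$
It follows that
$$P\gamma^2+d^2\le C\delta_n^2.\tag{3.4}$$
Together with (3.3), this gives the first assertion.

*II. The score equation.* Fix $k\in\mathcal K_1$, and take $\tilde\theta$, $s$ and $\Phi$ from Lemma 3.2. For small $|t|$, the function $\hat F+t\,\Phi\circ\hat F$ is a distribution function, with cell probabilities $p_{\hat F}(1+ts)$. Hence $Ps=0$. By (2.1), $\int sp_{\hat F}\,d\mu=0$ as well.

*III. An exact decomposition.* Equation (2.13) with $\psi=\hat F-F_0$, followed by step II, gives
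$$K_k(\hat F)-K_k(F_0)=\int\tilde\theta\,(p_{\hat F}-p_0)\,d\mu=\langle\tilde\theta-s,\gamma\rangle+(P-Q_0)s.$$
Since $Q_0\theta_0=0$, the remainder in (3.1) equals
$$\langle\tilde\theta-s,\gamma\rangle+(P-Q_0)(s\gamma^2)+(P-Q_0)\{s(1-\gamma^2)-\theta_0\}.$$

*IV. The three terms.* By Lemma 3.2 and (3.4), the first term is at most $C\ell_n\delta_n^2$ in absolute value, and the second is at most $C\delta_n^2$.

For the third, let $C_2$ be a common Lipschitz bound for $\Phi$ and $\Phi_0$. The functions
$$f_1=\frac{\Delta(\Phi\circ\hat F)}{C_2\,q},\qquad f_2=\gamma,\qquad f_3=\frac{\theta_0}{C_2}$$
belong to $\mathcal S$; for $f_3$, take $G=2F_0$. Since $s(1+\gamma)=2C_2f_1$, the function $s(1-\gamma^2)-\theta_0$ lies in $C_2\mathcal G$. Its $L_2(Q_0)$-norm is at most $\|s-\theta_0\|+Cd\le C\ell_n\delta_n$. So (3.2) bounds the third term by $C\ell_n\delta_n^2$.

The event (3.2) does not depend on $k$ or on the choice of $\hat F$. This proves (3.1). □

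**Corollary 3.1** *Under the conditions of Theorem 3.1, let $k\in\mathcal K_1$ and $\sigma=\sigma_{F_0,k}>0$. Put $r_n=\ell_nn^{-1/6}\log n$, and let $\mathcal N$ be the standard normal distribution function. Then*
$$\sup_t\Big|\Pr\big\{\sqrt n\,(K_k(\hat F_n)-K_k(F_0))\le\sigma t\big\}-\mathcal N(t)\Big|\le Cr_n/\sigma.$$
*With probability at least $1-C/n$, the same bound holds for the conditional distribution of $\sqrt n\,(K_k(\hat F_n^*)-K_k(\hat F_n))$ given the data.*

**Proof:** We may assume that $\sigma\ge r_n$ and that $n$ is large, since otherwise the bounds are trivial. We have $Q_0|\theta_0|^3\le C\sigma^2$, so the Berry–Esseen error for $\sqrt n\,Q_n\theta_0/\sigma$ is at most $C/(\sigma\sqrt n)$. The remainder in (3.1) adds at most $Cr_n/\sigma$.

For the bootstrap, use Theorem 3.1 for both choices of $P$, together with Markov's inequality. Outside a set of samples of probability $C/n$, the bootstrap statistic is within $Cr_n$ of $\sqrt n(Q_n^*-Q_n)\theta_0$ with conditional probability at least $1-1/n$. By Hoeffding's inequality, outside another such set the empirical variance $\hat\sigma^2$ of $\theta_0$ satisfies $|\hat\sigma^2-\sigma^2|\le C(\log n/n)^{1/2}$. Thus $|\hat\sigma^2/\sigma^2-1|\le Cn^{-1/3}/\sigma\le Cn^{-1/6}$. The conditional Berry–Esseen inequality finishes the proof. □

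For the mean with non-separated inspections, percentile bootstrap intervals therefore have asymptotically correct coverage uniformly over all $F_0$ whose variance exceeds a fixed positive number.

We next lower the smoothness of $k$ by splitting it into a coarse and a fine part. Söhl (2015) uses such a decomposition for the Grenander estimator, where the exponent $1/2$ also occurs. For an estimator $\tilde F_n$, write
$$R_n(\tilde F_n,F,k)=K_k(\tilde F_n)-K_k(F)-Q_n\theta_{F,k}.$$

**Corollary 3.2** *Assume (H1) and (H2), and let $1/2<\beta\le1$. For the versions of the canonical gradients chosen in the proof,*
$$\sup_{F_0\in\mathcal F}\Big\{E\sup_{k\in\mathcal K_\beta}R_n(\hat F_n,F_0,k)^2\Big\}^{1/2}\le C\ell_n\,n^{-(1+\beta)/3}\log n=o(n^{-1/2}).$$
*For each $F_0\in\mathcal F$, the process $\sqrt n\,(K_k(\hat F_n)-K_k(F_0))$ converges weakly in $\ell^\infty(\mathcal K_\beta)$ to a centered Gaussian process with covariance $Q_0\theta_{F_0,k}\theta_{F_0,k'}$.*

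**Proof:** Let $k^{(j)}$ interpolate $k$ linearly on the grid of mesh $2^{-j}$. Then $k^{(j)}\in2^{j(1-\beta)}\mathcal K_1$ and $|k-k^{(j)}|\le2^{-j\beta}$. Moreover,
$$k^{(j+1)}-k^{(j)}=\sum_{l=1}^{2^j}c_{jl}e_{jl},\qquad|c_{jl}|\le2^{-j\beta},$$
where $e_{jl}$ is the tent function of height one on the $l$th dyadic interval. Put
$$V_j=\sum_{i\ge j}2^{-i\beta}\sum_l|Q_n\theta_{F_0,e_{il}}|.$$
By (2.2) and Minkowski's inequality, $(EV_j^2)^{1/2}\le Cn^{-1/2}2^{j(1/2-\beta)}$. This estimate also holds for $n=1$. So, outside a single $Q_0$-null set, $\theta_{F_0,k^{(j)}}$ converges for all $k\in\mathcal K_\beta$. By (2.2), the limit is a version of $\theta_{F_0,k}$, and we use this version. Then
$$\sup_{k\in\mathcal K_\beta}|R_n|\le2^{j(1-\beta)}\sup_{k\in\mathcal K_1}|R_n|+2^{-j\beta}\|\hat F_n-F_0\|_2+V_j,$$
with the versions of Theorem 2.1 on the right. The supremum on the right is always at most $C$. Theorem 3.1 and the choice $2^j\asymp n^{1/3}$ give the first assertion.

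For fixed $j$, the process $\sqrt n\,Q_n\theta_{F_0,k^{(j)}}$ is finite dimensional and asymptotically Gaussian. It approximates $\sqrt n\,Q_n\theta_{F_0,k}$ to within $\sqrt n\,V_j$, which tends to zero in mean square as $j\to\infty$, uniformly in $n$. Weak convergence follows. □

**Remark.** Suppose that a functional $K$ satisfies
$$K(F)-K(F_0)=\int k\,(F-F_0)\,dx+O(\|F-F_0\|_2^2),$$
where $F_0\in\mathcal F$ and $k$ is Hölder of exponent above $1/2$. Theorem 3.1 and Corollary 3.2 give $\sqrt n\,(K(\hat F_n)-K(F_0))\to N(0,\sigma^2_{F_0,k})$ in distribution. Conditions (F2) and (F3) of GG99 provide this expansion with a Lipschitz $k$, so their Theorem 3.2 is a special case.

## 4 Limits to further improvement

The first result compares Corollary 3.2 with what any estimator can achieve. Its proof follows the hypercube method of Assouad (1983).

**Theorem 4.1** *Assume (H1), (H2) and non-separated inspections, and let $0<\beta\le1$. For all large $n$, every estimator $\tilde F_n$ of the distribution function satisfies*
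$$\sup_FE_F\sup_k|R_n(\tilde F_n,F,k)|\ge C^{-1}(n\log n)^{-(1+\beta)/3},$$
*where $k$ ranges over the smooth members of $\mathcal K_\beta$. The estimator may use all inspection times and their law.*

**Proof:** Let $m=\lfloor\epsilon(n\log n)^{1/3}\rfloor$, with $\epsilon>0$ fixed below. For $\tau\in\{0,1\}^m$, let $F_\tau$ give mass $1/m$ to each point $x_l=(l-3/4+\tau_l/2)/m$.

Take a smooth function $\chi$ supported in $[5/8,7/8]$, with $\chi(3/4)=1$. Put $\kappa_l(x)=m^{-1-\beta}\chi(mx-l+1)$ and $k_l=-\kappa_l'$. Every sum $\sum\pm k_l$ belongs to $C\mathcal K_\beta$, so
$$\sup_k|R_n(\tilde F_n,F_\tau,k)|\ge C^{-1}\sum_l|R_n(\tilde F_n,F_\tau,k_l)|.\tag{4.1}$$

Fix $l\in[m/3,2m/3]$ and all coordinates of $\tau$ other than $\tau_l$. Superscripts $0$ and $1$ will indicate the value of $\tau_l$. Write
$$S=K_{k_l}(\tilde F_n),\qquad Y=K_{k_l}(F_\tau)+Q_n\theta_{F_\tau,k_l},\qquad b=m^{-2-\beta}.$$
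Under $F_\tau$, the mean of $Y$ is $\tau_lb$. The function $\phi$ associated with $(F_\tau,k_l)$ is constant between atoms. If $t$ is its jump at $x_l$, then
$$\sigma^2:=\sigma^2_{F_\tau,k_l}=\int\kappa_l\,d\phi=\tau_l\,m^{-1-\beta}t.$$
In particular, $Y^0=0$ almost surely under $\Pr^0$.

Now let $\tau_l=1$. For $1\le r\le\eta_0m/4$, consider the cells with $v\in(x_{l+r},x_{l+r+1})$ and with $u$ in $(x_{l-1},x_l)$ or in $(x_l,x_{l+1})$. Each of these two sets has $\mu$-measure at least $C^{-1}m^{-2}$, and on both $p_{F_\tau}\le(r+1)/m$. The values of $\Delta\phi$ on the two sets differ by $|t|$. Hence
$$\sigma^2=\int_{p_{F_\tau}>0}\frac{(\Delta\phi)^2}{p_{F_\tau}}\,d\mu\ge\frac{t^2\log m}{Cm}.$$
Combining the two relations gives $\sigma^2\le Cb^2m^3/\log m$, and so $\operatorname{Var}Y^1\le C\epsilon^3b^2$. Fix $\epsilon$ small enough that $\Pr^1(Y^1<b/2)\le1/8$.

The densities $p^0$ and $p^1$ differ by at most $1/m$. They differ only on cells with an endpoint between the two positions of $x_l$. Where $p^0(I)>0$, we have $p^0(I)\ge(|I\cap[0,1]|+1/m)/4$. Therefore
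$$\int_{p^0>0}\frac{(p^1-p^0)^2}{p^0}\,d\mu\le\frac{C\log m}{m^3}\le\frac Cn.$$
Cells with $p^0=0<p^1$ lie in a single gap between atoms and have $p^1=1/m$. Their total probability is $O(m^{-3})=o(1/n)$. The likelihood ratio of the full data depends only on the observed cells. So, by Cauchy–Schwarz, every event $E$ satisfies
$$\Pr\nolimits^1(E)\le o(1)+C\Pr\nolimits^0(E)^{1/2}.$$

Either $\Pr^1(|S-Y^1|\ge b/4)\ge1/8$, or $\Pr^1(S\ge b/4)\ge3/4$. In the second case, $\Pr^0(S\ge b/4)\ge1/C$. In both cases,
$$E^0|S-Y^0|+E^1|S-Y^1|\ge b/C.$$
Averaging (4.1) over $\tau$ gives the lower bound $mb/C=m^{-1-\beta}/C$. □

For non-separated inspections, the powers of $n$ in Theorem 3.1 and Corollary 3.2 are thus optimal. For $\beta<1/2$, no estimator of the distribution function has expected uniform remainder $o(n^{-1/2})$. The exact logarithmic factors, and the case $\beta=1/2$, are not settled here.

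The second result shows that a condition such as (D) cannot be omitted.

**Theorem 4.2** *Assume (H1), and suppose that $h=0$ on $[x_1,x_2]^2$ for some $0<x_1<x_2<1$. Let $k(x)=2x-x_1-x_2$. There is no sequence of estimators $S_n$ for which*
$$\sqrt n\,\{S_n-K_k(F)-Q_n\theta_{F,k}\}\to0$$
*in probability under $F$, uniformly over all distributions $F$ on $[0,1]$.*

**Proof:** Up to an additive constant, $\kappa(x)=(x-x_1)(x_2-x)$. Let $F_0$ be uniform on $\{x_1,x_2\}$. Since $\kappa$ is constant on this set, $\theta_{F_0,k}=0$.

Let $\bar x=(x_1+x_2)/2$ and $F_n=(1-n^{-1/2})F_0+n^{-1/2}\delta_{\bar x}$. Almost every cell containing $\bar x$ also contains $x_1$ or $x_2$. Hence $Q_{F_n}\ll Q_0$. Since $p_0\ge1/2$ wherever it is positive, the chi-square divergence is $O(1/n)$. The samples from $F_n$ are therefore contiguous to those from $F_0$.

If $S_n$ existed, then $\sqrt n\,(S_n-K_k(F_0))$ would tend to zero under $F_0$, and hence under $F_n$. The expansion at $F_n$ would then force
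$$\sqrt n\,Q_n\theta_{F_n,k}\to-(x_2-x_1)^2/4$$
in probability under $F_n$. This is impossible, because these variables are centered and have bounded variance by (2.2). □

## 5 Appendix

**Lemma 5.1** *For every $F_0$ and every integer $m\ge2$, the class $\mathcal S$ is covered by $\exp(Cm\log m)$ brackets of $L_2(Q_0)$-size at most $Cm^{-1}(\log m)^{1/2}$.*

**Proof:** Let $f\in\mathcal S$ correspond to $(G,a)$. Divide $[0,1]$ into $m^3$ equal right-closed intervals, the first of which contains $0$. Call one of these *exceptional* if the distribution function of $G$ first reaches one of the levels $1/m,2/m,\dots,2$ in it. There are at most $2m$ exceptional intervals.

Cut $[0,1]$ at their endpoints and at the multiples of $1/m$. This gives blocks $E_1,\dots,E_M$, with $M\le5m$, each of length at most $1/m$. The non-exceptional blocks have $G$-mass at most $1/m$. Add $E_0=\{-\infty\}$ and $E_{M+1}=\{\infty\}$. Put $E_{ij}=E_i\cup\dots\cup E_j$, $G_i=G(E_i)$ and $G_{ij}=G(E_{ij})$.

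Record the blocks, which of them are exceptional, and the distribution functions of $G$ and $a\,dG$ at their right endpoints, rounded down to multiples of $m^{-2}$. There are at most $\exp(Cm\log m)$ records. Choose one representative $(G,a)$ for each.

If $I=(u,v]$ with $u\in E_i$ and $v\in E_j$, then $G(E_{ij}\setminus I)\le G_i+G_j$. So $f(I)$ differs from the $G$-average of $a$ over $E_{ij}$ by at most $2(G_i+G_j)/G_{ij}$.

Let $f'$, corresponding to $(G',a')$, have the same record. If $G_{ij}\ge4m^{-2}$, then $G'_{ij}\ge G_{ij}/2$, and the two averages over $E_{ij}$ differ by at most $4m^{-2}/G_{ij}$. Hence
$$|f'(I)-f(I)|\le b(I):=\min\Big\{2,\ \frac{C(G_i+G_j+m^{-2})}{G_{ij}}\Big\}.$$
For $C\ge8$ this also holds when $G_{ij}<4m^{-2}$. We use the brackets $[f-b,f+b]$, truncated to $[-1,1]$.

Cells with an endpoint in an exceptional block have $\mu$-measure at most $Cm^{-2}$. On the other cells, $p_0\le G_{ij}$ gives
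$$b^2p_0\le Cm^{-2}+C(G_i^2+G_j^2)/G_{ij}.$$
For fixed $j$, sum over the non-exceptional $i\le j$ with $G_i>0$. We get
$$\sum_i\frac{G_i^2}{G_{ij}}\le\sum_iG_i\min\Big\{1,\frac1{mG_{ij}}\Big\}\le\int_0^2\min\Big\{1,\frac1{mt}\Big\}dt=\frac{1+\log2m}m.$$
For $1\le i\le M$, we have $\mu(E_i\times E_j)\le L|E_j|/m$ if $j\le M$, and $\mu(E_i\times E_{M+1})\le L/m$. The terms $G_i^2/G_{ij}$ therefore integrate to at most $Cm^{-2}\log m$. The terms $G_j^2/G_{ij}$ are symmetric. Thus $Q_0b^2\le Cm^{-2}\log m$. □

We use the following consequence of Theorem 6.8 in Massart (2007). Let $\Pi_n$ be the empirical distribution of $n$ independent observations from $\Pi$. Suppose that all members of a countable class satisfy $\Pi|f|^j\le j!\,r^2b^{j-2}/2$ for $j\ge2$. Suppose also that, for every $\epsilon>0$, the class is covered by $e^{H(\epsilon)}$ brackets whose widths satisfy these moment bounds with $\epsilon$ in place of $r$. Then, for an absolute constant $C_0$, with probability at least $1-2e^{-t}$,
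$$\sup_f|(\Pi_n-\Pi)f|\le C_0\Big\{\frac1{\sqrt n}\int_0^r\sqrt{H(\epsilon)}\,d\epsilon+\frac{(b+r)H(r)}n+r\sqrt{\frac tn}+\frac{bt}n\Big\}.\tag{5.1}$$

**Proof of Lemma 3.1:** Every member of $\mathcal S$ is a bounded pointwise limit of functions from one countable subclass. To see this, write $a\,dG=a\,dF_0+a\,dF$. In the first term, approximate $a$ from a countable $L_1(F_0)$-dense subset of $\{|a|\le1\}$. For $F$ and $a\,dF$, move the mass of each dyadic interval $[i2^{-j},(i+1)2^{-j})$ to its left endpoint, and approximate the masses by rationals. It therefore suffices to prove (3.2) for a countable subclass of $\mathcal G$.

The functions in $\mathcal G$ are bounded by $5$ and are Lipschitz functions of $(f_1,f_2,f_3)$. By Lemma 5.1, the bracketing entropy of $\mathcal G$ in $L_2(Q_0)$ is at most
$$H(\epsilon)=C\epsilon^{-1}\{\log(e+1/\epsilon)\}^{3/2}.$$
Apply (5.1) to $\{f:\|f\|_{Q_0}\le r\}$, for $\delta_n\le r\le10$, with $b=10$ and $t=n\delta_n^2=n^{1/3}\log n$. The right side is at most
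$$C\big(\delta_n^{3/2}r^{1/2}+\delta_n^2+r\delta_n\big)\le C\delta_nr.$$
A union bound over $r=2^j\delta_n$ proves (3.2) for $P=Q_n$, with failure probability at most $C(\log n)\exp(-n^{1/3}\log n)$.

For the bootstrap we use the standard device of Poissonization. Let $W_1,\dots,W_n$ be independent Poisson variables of mean one, independent of the data. Since $EW_1^j\le j!$, the preceding argument applies to the functions $(w,I)\mapsto wf(I)$, with radii and bracket sizes multiplied by $\sqrt2$. It gives (3.2) for $P=n^{-1}\sum W_i\delta_{I_i}$, with the same bound on the failure probability.

Conditionally on $\sum W_i=n$, this measure and the data have the joint law of $Q_n^*$ and the data. The conditioning event has probability at least $1/(e\sqrt n)$. Finally,
$$\sqrt n\,(\log n)\exp(-n^{1/3}\log n)\le C\exp(-n^{1/3}).\qquad\square$$
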